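# Saddle-avoiding retractions for Riemannian trust-region methods on Morse–Bott functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Riemannian trust-region method with truncated conjugate gradients can converge to saddle points. We construct an explicit retraction, independent of the cost function, that prevents this. For every smooth Morse–Bott function on a compact manifold and every sufficiently small maximal radius, the method converges superlinearly, in exact arithmetic, to a local minimizer from *every* noncritical initial point. It uses neither randomness nor eigenvalue computations, and the number of iterations before the superlinear phase is bounded independently of the initial point. If $\theta\in(0,1)$ is the exponent of the inner stopping rule, the retraction can be taken of class $C^{1,\alpha}$ for any $\alpha\in(0,\theta)$. In dimension at least two, no $C^{1,1}$ retraction has this property, so the exponential mapping does not.

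**Key words.** Optimization on manifolds, trust-region, truncated conjugate gradient, retraction, saddle point, Morse–Bott function, worst-case complexity.

## 1 Introduction

The Riemannian trust-region method of Absil, Baker and Gallivan [ABG07] approximately minimizes a quadratic model on a tangent space and returns to the manifold through a retraction. The model is usually handled by the truncated conjugate-gradient (tCG) method, which needs only Hessian-vector products. Since tCG sees only the Krylov space of the gradient, the iterates may converge to a saddle point. This possibility is accepted in [ABG07] as the cost of never testing the Hessian for positive definiteness.

The known remedies fall mainly into three groups. The first computes negative curvature directions explicitly [SSB85, BAC19, CRRW21, GR24]. The second injects noise [JGN+17]. In particular, Dragomir, Jiang, Sun and Boumal [DJSB26] randomize the initialization of tCG and obtain efficient convergence to local minimizers of Morse functions with high probability. The third shows, for gradient-type methods, that the bad initial points form a null set [LPP+19, MB25]. That set contains the stable manifolds of the saddle points, and passing near it can cost exponential time [DJL+17]. Kreusser, Osher and Wang [KOW23] reduce its dimension deterministically for a class of quadratic functions.

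The main purpose of this paper is to show that the bad set can be reduced to the saddle points themselves by choosing the retraction. The outer iteration, the inner iteration and the stopping rule remain those of [ABG07]. The freedom we use is already in that paper, whose retractions need only be $C^1$ and are unconstrained beyond first order. Our retraction slightly shortens each step and pushes it sideways, in a direction selected from a list of $n$ vector fields according to the step length.

We work in exact arithmetic, with stopping exponent $\theta<1$, and with costs that satisfy a quantitative Morse–Bott condition with constant $\beta$. Critical points need not be isolated. The results are as follows.

- If the fields span every tangent space and the maximal radius is below a fixed power of $1/\beta$, the method converges to a local minimizer from every noncritical point. For a suitable initial radius, the superlinear phase starts within $n\,\mathrm{poly}(\beta)\,(1+f(x_0)-\inf f)$ iterations (Theorem 4.6).
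- One field suffices if it has a component along the negative eigenspace at every saddle point. The bound on the number of Hessian-vector products is then polylogarithmic in the inverse size of that component and of the initial gradient, and contains no further dimension factor (Theorem 4.7).
- For an arbitrary maximal radius, and retractions as defined in [ABG07], a convergent run that never lands exactly on a critical point converges to a local minimizer (Theorem 4.8).
- The low regularity of the retraction is necessary, and the linear dependence on $n$ is optimal in $\mathbb R^n$ (Propositions 4.10 and 4.11).

The retraction is defined in Section 2, and the inner iteration is studied in Section 3. Convergence is analyzed in Section 4. Section 5 contains applications, and Section 6 concludes.

## 2 The algorithm and the retraction

Let $M$ be a complete Riemannian manifold of dimension $d$. A *retraction* is a $C^1$ mapping $R:TM\to M$ with $R_x(0)=x$ and $\mathrm DR_x(0)=\mathrm{id}$. The definition in [ABG07] also requires $R_x(\xi)\ne x$ for $\xi\ne0$. Our construction preserves this property, but only Theorem 4.8 uses it.

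At an iterate $x_k$, write $g_k=\operatorname{grad}f(x_k)$ and $H_k=\operatorname{Hess}f(x_k)$. We often drop the index $k$ and mark quantities at the trial point with a superscript $+$.

**Algorithm 1 (RTR-tCG [ABG07]).** *Data:* a cost $f$ and a retraction $\tilde R$. *Parameters:* $0<\Delta_0<\bar\Delta$, $\rho'\in[0,\frac14)$, and $\theta,\kappa\in(0,1)$. *Input:* $x_0\in M$. For $k=0,1,\dots$, as long as $g_k\ne0$:

1. Apply conjugate gradients to $H\eta=-g$ from $\eta^0=0$, with iterates $\eta^j$, residuals $r_j=g+H\eta^j$ and directions $\delta_j$.
   - If $\|r_j\|\le\|g\|\min(\|g\|^\theta,\kappa)$, return $\eta_k=\eta^j$.
   - Otherwise, if $\langle H\delta_j,\delta_j\rangle\le0$ or $\|\eta^{j+1}\|\ge\Delta_k$, return the point $\eta_k=\eta^j+\tau\delta_j$, $\tau>0$, of norm $\Delta_k$.
2. Set $D_k=-\langle g,\eta_k\rangle-\frac12\langle H\eta_k,\eta_k\rangle$ and $\rho_k=\big(f(x_k)-f(\tilde R_{x_k}\eta_k)\big)/D_k$.
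3. If $\rho_k<\frac14$, set $\Delta_{k+1}=\Delta_k/4$. If $\rho_k>\frac34$ and $\|\eta_k\|=\Delta_k$, set $\Delta_{k+1}=\min(2\Delta_k,\bar\Delta)$. Otherwise keep the radius.
4. If $\rho_k>\rho'$, accept the step and set $x_{k+1}=\tilde R_{x_k}\eta_k$. Otherwise set $x_{k+1}=x_k$.

Write $t_k=\|\eta_k\|$. An iteration is *interior* if it ends by the residual test, so that $t_k<\Delta_k$. Otherwise it is a *boundary* iteration.

A *schedule* is a sequence $(Y_j)_{j\in\mathbb Z}$ of smooth vector fields, drawn from a finite list, with $\|Y_j\|\le1$ and $Y_j=0$ for $j\le0$. Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,\frac12]$ and to $1$ on $[1,\infty)$. For $s=\log_{16}(1/t)\in[j,j+1]$, put

$$b(x,t)=(1-\chi(s-j))\,Y_j(x)+\chi(s-j)\,Y_{j+1}(x).$$

Thus $\|b\|\le1$, $b=Y_j$ for $s\in[j,j+\frac12]$, and $b=0$ for $t\ge1$.

**Definition 2.1 (bent retraction).** *Let $R$ be a $C^2$ retraction, let $0<\alpha<\theta$, and put $\gamma=(\alpha+\theta)/2$. Set $\tilde R_x(0)=x$ and*

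$$\tilde R_x(\eta)=R_x\!\left(\frac{\eta+t^{1+\gamma}\,b(x,t)}{1+t^\alpha}\right),\qquad t=\|\eta\|>0. \tag{1}$$

The argument of $R_x$ is nonzero. Its difference from $\eta$ is smooth off the zero section, with derivatives of order $i=0,1,2$ locally bounded by a multiple of $t^{1+\alpha-i}$. Hence $\tilde R$ is a retraction of class $C^{1,\alpha}$.

**Definition 2.2 (regularity).** *The problem is $\beta$-regular, with $\beta\ge2$, if the following hold.*

- *(A1) $f$ is $C^3$ and bounded below, $\|\operatorname{Hess}f\|\le\beta$, and $\|\nabla\operatorname{Hess}f\|\le\beta$.*
- *(A2) If $\|\operatorname{grad}f(x)\|\le1/\beta$, there is a critical point $v(x)$ with $\operatorname{dist}(x,v(x))\le\beta\|\operatorname{grad}f(x)\|$.*
- *(A3) At critical points, the nonzero Hessian eigenvalues have modulus at least $1/\beta$. Critical points at distance at most $1/\beta$ have the same cost.*
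- *(A4) For $\|\xi\|\le1/\beta$, $R_x(\xi)=\operatorname{Exp}_x(\xi+e)$ for some $e$ with $\|e\|\le\beta\|\xi\|^2$. Moreover $\|\nabla Y_j\|\le\beta$.*

A *saddle point* is a critical point whose Hessian has a negative eigenvalue.

We use two schedules. The *cyclic schedule* is built from fields $X_1,\dots,X_n$ such that

$$\sum_{i=1}^n\langle X_i(x),u\rangle^2\ge\|u\|^2/\beta\qquad\text{for all }x\in M,\ u\in T_xM. \tag{2}$$

It is defined on the blocks $4^m\le j<4^{m+1}$, $m\ge0$. For even $m$, $Y_j=X_{m/2}$ throughout the block, the index being read modulo $n$. For odd $m$, $Y_j$ runs periodically through $X_1,\dots,X_n,-X_1,\dots,-X_n$.

The *constant schedule* has $Y_j=X$ for all $j\ge1$. Here we require, for some $\nu\in(0,1]$, that

$$\|\Pi(v)X(v)\|\ge\nu\qquad\text{at every saddle point }v, \tag{3}$$

where $\Pi(v)$ projects onto the negative eigenspace of $\operatorname{Hess}f(v)$.

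### 2.1 Discussion

The denominator in (1) makes a small step fall short, which will prevent it from landing on a critical point. The term $t^{1+\gamma}b$ exceeds both the Taylor remainder, of order $t^2$, and the residual of an interior iteration, of order $t^{1+\theta}$. Neither can cancel its component along the negative eigenspace. If that component is present, the next inner iteration cannot pass the residual test.

The two kinds of blocks match the two ways in which steps shrink. Along interior iterations $\log(1/t)$ grows geometrically, and the even blocks present each field in turn. Along rejected iterations it grows arithmetically, and the odd blocks present each field with both signs. The use of such positive spanning sets is borrowed from direct search [KLT03].

**Conventions.** Until Section 4.3, the problem is $\beta$-regular and $\tilde R$ is given by (1). The letter $C$ denotes positive constants that depend only on $\alpha,\theta,\kappa$. We write $a\lesssim a'$ or $a=O(a')$ for $\|a\|\le\beta^Ca'$.

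We set $t_*=\beta^{-C_*}$. The constant $C_*=C_*(\alpha,\theta,\kappa)$ is chosen last, so that the finitely many inequalities of the form $\beta^Ct_*^{1/C}\le1$ used below hold. An iteration is *short* if $t\le t_*$. Tangent spaces at nearby points are identified by parallel transport along the geodesic under consideration.

## 3 Properties of the trust-region step

Suppose that tCG uses the directions $\delta_0,\dots,\delta_j$. Then $r_0,\dots,r_j$ all fail the residual test, and $\eta=\sum_{i\le j}\tau_i\delta_i$ with $\tau_i>0$. Put $r=g+H\eta$.

We use the following classical facts [Ste83, CGT00]. The residuals are orthogonal and the directions are $H$-conjugate. The norm increases along the polygonal path $\eta^0,\eta^1,\dots,\eta$. Finally,

$$\delta_i=-\|r_i\|^2\sum_{l\le i}r_l/\|r_l\|^2. \tag{4}$$

**Lemma 3.1.** *The following hold.*

1. *$\langle r,\eta\rangle\le0$ and $2D\ge-\langle g,\eta\rangle\ge\|g\|\min(\Delta,\|g\|/\beta)$. In particular, $t\ge\min(\Delta,\|g\|/\beta)$.*
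2. *If the iteration is interior and $\Pi$ is a spectral projector of $H$ associated with negative eigenvalues, then $\|\Pi g\|\le\|r\|\le\|g\|^{1+\theta}$.*
3. *If $p$ is a polynomial of degree $i\le j$ with $p(0)=1$, then $\|p(H)g\|\ge\min_{l\le i}\|r_l\|/\sqrt{i+1}$.*

*Proof.* By (4), $-\langle g,\eta\rangle=\sum\tau_i\|r_i\|^2\ge\tau_0\|g\|^2$, and $\tau_0\ge\min(\Delta/\|g\|,1/\beta)$. Also $\tau_i\langle H\delta_i,\delta_i\rangle\le\|r_i\|^2$, so conjugacy gives $\langle r,\eta\rangle\le0$. Since $2D=-\langle g,\eta\rangle-\langle r,\eta\rangle$, part 1 follows.

Each residual is $r_l=\pi_l(H)g$, where $\pi_l$ has degree $l$ and $\pi_l(0)=1$. The roots of $\pi_l$ are the Ritz values of $H$ on $\operatorname{span}(\delta_0,\dots,\delta_{l-1})$, which are positive. Thus $\pi_l\ge1$ on $(-\infty,0]$, which gives part 2.

For part 3, write $p=\sum c_l\pi_l$ with $\sum c_l=1$, and use orthogonality and the Cauchy–Schwarz inequality. ∎

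Now let $0<\|g\|\le\beta t_*$, so that the inner tolerance is $\|g\|^{1+\theta}$. By (A1)–(A3), each eigenvalue of $H$ has modulus either at least $3/(4\beta)$ or at most $\beta^2\|g\|\le1/(4\beta)$. Let $\Pi^0$ be the spectral projector for the second kind. Let $\Pi$ be the one for the eigenvalues at most $-3/(4\beta)$. Expanding the gradient from $x$ to $v(x)$ gives $g+H\xi=O(\|g\|^2)$ for some $\xi=O(\|g\|)$. Hence

$$\|\Pi^0g\|\lesssim\|g\|^2. \tag{5}$$

The next lemma says that tCG stops before it explores the nearly flat directions. Rebjock and Boumal [RB23] discovered this behavior near nonisolated minimizers. We need it near saddle points too.

**Lemma 3.2.** *Let $0<\|g\|\le\beta t_*$. For any radius, $j+1\lesssim\log(1/\|g\|)$, and every $w\in\operatorname{span}(r_0,\dots,r_j)$ satisfies $\|Hw\|\ge\|w\|/(2\beta)$. If $\Pi=0$, then also $\langle Hw,w\rangle\ge\|w\|^2/(2\beta)$.*

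*Proof.* Let $J=2\lceil2\beta^4\log(1/\|g\|)\rceil$ and $p(\lambda)=(1-\lambda^2/\beta^2)^{J/2}$. Then $|p|\le1$ on the spectrum, and $|p|\le\|g\|$ at eigenvalues of modulus at least $3/(4\beta)$. By (5), $\|p(H)g\|\lesssim\|g\|^2$. If $j\ge J$, Lemma 3.1(3) gives $\|g\|^{1+\theta}\lesssim\sqrt{J+1}\,\|g\|^2$, which is false by the choice of $t_*$. So $j<J$.

The other two claims follow from $\|\Pi^0w\|\le\|w\|/2$, which we prove by induction. Suppose it holds on $\operatorname{span}(r_0,\dots,r_{i-1})$, where $0\le i\le j$. This space contains $\eta^l$ for $l\le i$, so $\|\eta^l\|\le2\beta(\|r_l\|+\|g\|)$. Since $\|r_l\|>\|g\|^{1+\theta}$,

$$\|\Pi^0r_l\|\le\|\Pi^0g\|+\beta^2\|g\|\|\eta^l\|\lesssim\|g\|^{1-\theta}\|r_l\|.$$

By orthogonality, $\|\Pi^0w\|\lesssim\sqrt J\,\|g\|^{1-\theta}\|w\|$ on $\operatorname{span}(r_0,\dots,r_i)$. The implied constant does not depend on $i$, so the choice of $t_*$ closes the induction. ∎

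## 4 Convergence analysis

We first study single iterations and the behavior near critical points. We then assemble these results into global statements, and finally show that they are sharp in two respects.

### 4.1 Local behavior

**Lemma 4.1.** *Every critical point $v$ that is not a saddle point is a local minimizer.*

*Proof.* For $x$ near $v$, write $x=\operatorname{Exp}_{v'}\xi$ with $v'=v(x)$ and $\|\xi\|\le\beta\|\operatorname{grad}f(x)\|$. As $x\to v$, also $v'\to v$. By (A3) and continuity, $f(v')=f(v)$ and $H'=\operatorname{Hess}f(v')$ is positive semidefinite. From $\|\xi\|/\beta\le\|H'\xi\|+\beta\|\xi\|^2$ we get $\langle H'\xi,\xi\rangle\ge\|H'\xi\|^2/\beta\ge\|\xi\|^2/(4\beta^3)$. Taylor's formula gives $f(x)\ge f(v')$. ∎

Consider a short iteration and put $\mu=1/(1+t^\alpha)$. By (A4), the trial point is $x^+=\operatorname{Exp}_x\xi$, where $\xi=\mu(\eta+t^{1+\gamma}b)+O(t^2)$ and $\|\xi\|\le2t$. Taylor's formula gives

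$$g^+=g+H\xi+O(t^2)=\mu\,(r+t^\alpha g+t^{1+\gamma}Hb)+O(t^2), \tag{6}$$

$$f(x^+)-f(x)=\langle g,\xi\rangle+\tfrac12\langle H\xi,\xi\rangle+O(t^3). \tag{7}$$

An iteration is called *weak* if $\|g\|<t^{1+\alpha/3}$.

**Lemma 4.2 (one step).** *A short iteration has the following properties.*

1. *If it is not weak, then $\rho>\frac34$ and $f(x)-f(x^+)\gtrsim\|g\|\min(t,\|g\|)$. In particular, $f(x)-f(x^+)\ge t^3$.*
2. *If $\|g\|\le t/(4\beta)$, then $\|g^+\|\ge t/(8\beta)$.*
3. *In all cases $\|g^+\|\ge t^2$. Thus $x^+$ is not critical.*
4. *If it is interior, then $\|g\|/\beta\le t\le4\beta\|g\|$, it is not weak, and $\|g^+\|\lesssim t^{1+\alpha}$. The next iteration is weak or interior. In the latter case its length $t^+$ satisfies $t^+\lesssim t^{1+\alpha}$ and $t^3\le t^+\le t^{1+\alpha/2}\le t/2$.*

*Proof.* 1. We have $\xi-\eta=O(t^{1+\alpha})$, so (7) gives $|f(x)-f(x^+)-D|\lesssim(\|g\|+t)t^{1+\alpha}$. By Lemma 3.1, $D\gtrsim\|g\|\min(t,\|g\|)\ge t^{2+2\alpha/3}$. Considering $\|g\|\ge t$ and $\|g\|<t$ separately, we obtain $|\rho-1|\lesssim t^{\alpha/3}$.

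2\. Lemma 3.2 gives $\|H\eta\|\ge t/(2\beta)$, and $g^+=g+H\eta+O(t^{1+\alpha})$.

3\. By part 2 we may assume $\|g\|>t/(4\beta)$. Then Lemma 3.1 gives $-\langle g,\eta\rangle\ge t^2/(16\beta^3)$ and $\langle r,\eta\rangle\le0$. By (6),

$$-\langle g^+,\eta\rangle\ge\frac{\mu\,t^{2+\alpha}}{16\beta^3}-O(t^{2+\gamma}).$$

Since $\gamma>\alpha$, it follows that $\|g^+\|\gtrsim t^{1+\alpha}$, and hence $\|g^+\|\ge t^2$.

4\. As $t<\Delta$, Lemma 3.1 gives $\|g\|\le\beta t$. Lemma 3.2 then gives $t\le2\beta\|r-g\|\le4\beta\|g\|$, so the iteration is not weak. It is accepted and the radius is kept. The bound on $g^+$ follows from (6).

If the next iteration reaches the boundary, its length exceeds $t$, so it is weak. If it is interior, the same two lemmas give $\|g^+\|/\beta\le t^+\le4\beta\|g^+\|$. The bounds on $t^+$ follow from this and part 3. ∎

**Lemma 4.3 (interior iterations).** *Let iteration $k$ be short and interior.*

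1. *If $\Pi_k=0$, then every iteration $l\ge k$ is interior and has $\Pi_l=0$.*
2. *If iteration $k+1$ is interior, then $\|\Pi_kb(x_k,t_k)\|\lesssim t_k^{\theta-\gamma}$.*
3. *For the cyclic schedule, there is a $C$ such that any $Cn$ consecutive short interior iterations include one with $\Pi_l=0$.*

*Proof.* We have $\|H_{k+1}-H_k\|\lesssim t_k$, and both spectra avoid the interval $(-\frac3{4\beta},-\frac1{4\beta})$. The resolvent formula for spectral projectors therefore gives

$$\|\Pi_{k+1}-\Pi_k\|\lesssim t_k. \tag{8}$$

1\. By (8), $\Pi_{k+1}=0$. At iteration $k+1$, Lemmas 3.1 and 3.2 give $t^2/(2\beta)\le\langle H\eta,\eta\rangle\le-\langle g,\eta\rangle$. So $t_{k+1}\le2\beta\|g_{k+1}\|<t_k<\Delta_{k+1}$, and induction applies.

2\. Lemma 3.1(2) bounds $\|r\|$, $\|\Pi_kg_k\|$ and $\|\Pi_{k+1}g_{k+1}\|$ by $O(t_k^{1+\theta})$. By (8), the same bound holds for $\|\Pi_kg_{k+1}\|$. Applying $\Pi_k$ to (6) yields

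$$t_k^{1+\gamma}\|\Pi_kH_kb\|\lesssim t_k^{1+\theta}.$$

Since $\|\Pi_kH_kb\|\ge\frac3{4\beta}\|\Pi_kb\|$, the claim follows.

3\. The lengths at least halve at each iteration. After discarding $\lceil n/(\theta-\gamma)\rceil$ iterations, we may therefore assume that the first one, $k$, has $t_k^{\theta-\gamma}\le2^{-n}t_*^{\theta-\gamma}$.

Put $s_l=\log_{16}(1/t_l)$. By Lemma 4.2(4), $(1+\frac\alpha2)s_l\le s_{l+1}\le3s_l$. Hence $s_l$ cannot jump over an interval $[4^m,3\cdot4^m]$. For even $m$, we have $b=X_{m/2}$ on that interval. Within $Cn$ iterations, $s_l$ visits $n$ consecutive intervals with even $m$, so every $X_i$ occurs as $b(x_l,t_l)$.

By (8) and (A4), $\|\Pi_lX_i(x_l)\|$ differs from $\|\Pi_kX_i(x_k)\|$ by $O(\sum_{h\ge k}t_h)=O(t_k)$, the sum being over these iterations. Part 2 now gives

$$\max_i\|\Pi_kX_i(x_k)\|\le\beta^C2^{-n}t_*^{\theta-\gamma}<(n\beta)^{-1/2}.$$

By (2), this forces $\Pi_k=0$. ∎

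Reaching the boundary does not by itself produce a useful decrease, because the step may have almost zero curvature. The next two lemmas deal with this. We call *leap* an accepted boundary iteration with $\|g_k\|<(4\Delta_k)^{1+\alpha/3}$. We also use the following consequence of (A1) and (A2):

$$|f(x)-f(v(x))|\lesssim\|\operatorname{grad}f(x)\|^2. \tag{9}$$

**Lemma 4.4 (leaps).** *If iteration $k$ is a leap, and iterations $k$ and $k+1$ are short, then*

$$\|g_{k+1}\|\gtrsim\Delta_k,\qquad f(x_{k+1})-f(x_{k+2})\gtrsim\Delta_k^2,\qquad f(v(x_k))-f(x_{k+2})\gtrsim\Delta_k^2.$$

*Proof.* The first bound is Lemma 4.2(2). Since $\Delta_k/4\le\Delta_{k+1}\le2\Delta_k$, iteration $k+1$ is not weak, and $t_{k+1}\gtrsim\Delta_k$ by Lemma 3.1. Lemma 4.2(1) gives the second bound. The third follows because, by (9),

$$f(x_{k+1})\le f(x_k)\le f(v(x_k))+O(\Delta_k^{2+2\alpha/3}).\qquad∎$$

**Lemma 4.5 (rejections).** *Use the cyclic schedule and let $\bar\Delta\le t_*$. If the first trial at a noncritical point has radius at least $\Delta_0/4$, then a trial at that point is accepted with radius at least $(2^{-n}\Delta_0)^C$, however small the gradient is.*

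*Proof.* Put $\omega=\min(\gamma,1-\gamma)$. Let $m$ be the least odd integer with $4^m\ge n/\omega+\log_{16}(4/\Delta_0)$. Block $m$ contains all the fields $\pm X_i$. Put $\sigma=16^{-4^{m+1}}$, so that $\sigma\ge(2^{-n}\Delta_0)^C$.

If $\|g\|>\sigma^4$, any trial of radius at most $\sigma^4$ is not weak and is accepted, which proves the claim. So let $\|g\|\le\sigma^4$, and suppose that all trials of radius at least $\sigma$ are rejected. They are weak, hence boundary trials, and they lie on the path of the first trial.

We show that these trials are almost parallel. Let $i$ be the last inner index with $\|\eta^i\|\le\sigma^2$, and put $w=\delta_i/\|\delta_i\|$. For later indices $l$, Lemma 3.2 gives $\|r_l\|\ge\sigma^2/(2\beta)-\sigma^4\gtrsim\sigma^2$. By (4) and the bound on the number of inner iterations,

$$\left\|\frac{\delta_l}{\|r_l\|^2}-\frac{\delta_i}{\|r_i\|^2}\right\|\lesssim\frac{\log(1/\|g\|)}{\sigma^2},\qquad\frac{\|\delta_i\|}{\|r_i\|^2}\ge\frac1{\|g\|}.$$

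The ratio of these two quantities is $O(\|g\|^{3/4}\sigma^{-2})=O(\sigma)$. So each $\delta_l$ with $l\ge i$ is a positive multiple of $w+O(\sigma)$. Hence each trial of length $t\ge\sigma$ is $\eta=t(w+O(\sigma))$.

By Lemma 3.2 and (2), some $Z\in\{\pm X_1,\dots,\pm X_n\}$ satisfies

$$\langle Hw,Z\rangle\le-\frac1{2\beta\sqrt{n\beta}}.$$

Each rejection increases $\log_{16}(1/t)$ by $\frac12$. Therefore one of the trials has $b=Z$ and $\sigma\le t\le16^{-4^m}$. For this trial, (7) gives

$$f(x)-f(x^+)=\mu^2D-\mu^2t^{2+\gamma}\langle Hw,Z\rangle+O(t^{2+\gamma+\omega}).$$

Since $t^\omega\le16^{-n}t_*^\omega$, the second term dominates the remainder. Thus $\rho\ge\mu^2>\frac14$ and the trial is accepted, a contradiction. ∎

### 4.2 Global convergence

Put $\Gamma=f(x_0)-\inf f$. Conditions that are easier to check than Definition 2.2 are given in Corollary 4.9.

**Theorem 4.6 (convergence from every noncritical point).** *Apply Algorithm 1 to a $\beta$-regular problem, with the retraction (1), the cyclic schedule, and $\bar\Delta\le t_*=\beta^{-C_*}$. For every noncritical $x_0$, the iterates converge to a local minimizer $v$, and*

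$$\operatorname{dist}(x_{K+j},v)\le2^{-(1+\alpha)^j}\qquad\text{for all }j\ge0, \tag{10}$$

*for some*

$$K\le C\,(1+\Gamma\Delta_0^{-3})\,\big(n+\log(1/\Delta_0)\big).$$

*Proof.* All iterations are short. By Lemma 4.2(3), no iterate is critical.

Call an iteration *major* if it is accepted and $t_k\ge\Delta_0$. A major iteration that is not weak decreases $f$ by at least $\Delta_0^3$. A weak one is a leap, and the next iteration achieves that decrease by Lemma 4.4. So there are at most $2\Gamma\Delta_0^{-3}$ major iterations.

Call *stretch* a maximal sequence of consecutive iterations that are not major. A stretch begins with radius at least $\Delta_0/4$. We bound its length in two parts.

*Before the first weak iteration.* All these iterations are accepted and the radius does not decrease. A boundary iteration among them has radius below $\Delta_0$, and it doubles the radius or raises it to $\bar\Delta>\Delta_0$. So there are at most two boundary iterations. By Lemma 4.2(4), they precede all the interior ones. By Lemma 4.3, the run of interior iterations either has length at most $Cn$ or never ends.

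*From the first weak iteration on.* Let $k_1$ be its index. We first show that the remaining iterates of the stretch, including the point at which it ends, stay near one critical level.

An iteration with $\|g_l\|>\beta\bar\Delta$ is a boundary iteration and is not weak. Consecutive iterations of this kind in the stretch have doubling radii below $\Delta_0$, so their total length is less than $2\Delta_0$. An accepted step changes $\|g\|$ by at most $2\beta t$, and $\|g_{k_1}\|<\bar\Delta$. Hence $\|g_l\|\le7\beta\bar\Delta$ at all the iterates in question. Successive points $v(x_l)$ are then within distance $1/\beta$. By (A3) they have a common cost $f^*$, and by (9),

$$|f(x_l)-f^*|\lesssim\|g_l\|^2. \tag{11}$$

Call *group* the set of iterations performed at a point where a weak iteration of the stretch occurs. The radius decreases only in groups. Rejected iterations are weak, and shrinking the radius turns a boundary trial into another boundary trial. Since $g\ne0$, each group therefore consists of finitely many rejections followed by a leap. The last leap may be the major iteration that follows the stretch.

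Let $\Lambda_1,\Lambda_2,\dots$ be the radii of these leaps. Group $i$ has at most $1+\log_4(\bar\Delta/\Lambda_i)\le\log_4(1/\Lambda_i)$ iterations. By Lemma 4.4, (11) and the monotonicity of $f(x_l)$,

$$\|g_l\|\gtrsim\Lambda_i\qquad\text{after leap }i,\text{ until the stretch ends.} \tag{12}$$

Thus $\Lambda_i\lesssim(4\Lambda_{i+1})^{1+\alpha/3}$, and so $\Lambda_i\le\Lambda_{i+1}^{1+\alpha/4}$. It follows that

$$\sum_i\log(1/\Lambda_i)\le C\log(1/\Lambda_1).$$

If the first leap has index $k$, no iteration $l\ge k+2$ of the stretch is interior. Indeed $f(x_l)\le f^*$, so Lemma 4.2 and (11) would give

$$t_l^2\lesssim f^*-f(x_{l+1})\lesssim\|g_{l+1}\|^2\lesssim t_l^{2+2\alpha},$$

which is impossible. Hence, apart from iteration $k+1$, the iterations outside groups are accepted boundary iterations that double the radius or raise it to $\bar\Delta$. At most $\log_2(1/\Lambda_i)$ of them directly follow group $i$.

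Altogether this part of the stretch has at most $C\log(1/\Lambda_1)$ iterations. By Lemma 4.5,

$$\log(1/\Lambda_1)\le C\big(n+\log(1/\Delta_0)\big).$$

*The last stretch.* This stretch is infinite. By the above, it consists of at most two boundary iterations followed by interior iterations only. Let $K$ be the index of the first interior one. Summing the lengths of the earlier stretches gives the bound on $K$.

For $k\ge K$ we have $t_{k+1}\le Lt_k^{1+\alpha}$ with $L=\beta^C\ge4$. The numbers $e_k=L^{1/\alpha}t_k$ satisfy $e_K\le\frac12$ and $e_{k+1}\le e_k^{1+\alpha}$. By completeness, $x_k$ converges to a point $v$ with $\operatorname{dist}(x_k,v)\le4t_k\le e_k$. This is (10).

Since $\|g_k\|\le\beta t_k$, the point $v$ is critical. By Lemma 4.3, $\Pi_k=0$ for large $k$, so $\operatorname{Hess}f(v)$ is positive semidefinite. Lemma 4.1 concludes the proof. ∎

With $\bar\Delta=t_*$ and $\Delta_0=t_*/2$, the bound reads $K\le\beta^Cn(1+\Gamma)$. For large problems, the factor $n$ can be avoided under condition (3).

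**Theorem 4.7 (one vector field).** *In Theorem 4.6, replace the cyclic schedule by a constant schedule satisfying (3), and put $\varepsilon_0=\nu\Delta_0\min(1,\|g_0\|)$. For every noncritical $x_0$, the iterates converge to a local minimizer $v$, and (10) holds with*

$$K\le C\,(1+\Gamma\Delta_0^{-3})\log(1/\varepsilon_0).$$

*For $\varepsilon\in(0,\frac12)$, an iterate within distance $\varepsilon$ of $v$ is reached after at most $\beta^C\big(K\log(1/\varepsilon_0)+\log(1/\varepsilon)\big)$ Hessian-vector products.*

*Proof.* The previous proof used the schedule only through Lemmas 4.3(3) and 4.5. We replace both.

Let iterations $k$ and $k+1$ be interior, and put $v_k=v(x_k)$. Then $\operatorname{dist}(x_k,v_k)\lesssim t_k$. Lemma 4.3(2), (A4) and the argument for (8) give

$$\|\Pi(v_k)X(v_k)\|\lesssim t_k^{\theta-\gamma}.$$

If $v_k$ is a saddle point, (3) yields $t_k\ge\varepsilon_0^C$. Otherwise $\Pi_k=0$, and all later iterations are interior. So in an infinite interior run, $\Pi_k=0$ eventually. In a finite one, all steps but the last have length at least $\varepsilon_0^C$, and there are at most $C\log(1/\varepsilon_0)$ of them.

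By Lemma 4.2(3), a stretch begins with gradient norm at least $\min(\Delta_0^2,\|g_0\|)$. Its initial boundary iterations leave the norm at least $\Delta_0^2/16$. Along a finite interior run, the inequalities $\|g^+\|\ge t^2$ and $t\ge\|g\|/\beta$ then keep the norm at least $\varepsilon_0^C$, also after the last step.

Consequently $\Lambda_1\ge\|g_{k_1}\|/4\ge\varepsilon_0^C$. The counting in the previous proof now gives the bound on $K$. Moreover, by (12), $\|g_k\|\ge\varepsilon_0^C$ for all $k<K$.

An iteration with $\|g\|>\beta t_*$ uses one product. Any other uses $O(\log(1/\|g\|))$ products, by Lemma 3.2. For $k\ge K$ this is $O(\log(1/t_k))$, and these logarithms grow geometrically. Their sum over the indices with $4t_k>\varepsilon$ is $O(\log(1/\varepsilon))$. ∎

Some restriction on $\bar\Delta$ is unavoidable. The first trial point depends only on the derivatives at $x_0$, so for fixed parameters a cost can be designed to have a saddle point exactly there. The next result shows that, for large radii, landing exactly on a saddle point is the only way to converge to it.

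**Theorem 4.8 (arbitrary radii).** *Consider a $\beta$-regular problem with either schedule and any $\bar\Delta$. Assume that $R_x(\xi)\ne x$ for $\xi\ne0$. If no iterate is critical and $x_k\to v$, then $v$ is a local minimizer.*

*Proof.* By Lemma 4.2(1), infinitely many steps are accepted. Their lengths tend to zero, since otherwise a subsequence would converge to some $\eta\ne0$ with $\tilde R_v(\eta)=v$.

Every sufficiently late reduction of the radius produces a leap. If the step is accepted, it is short and weak, hence a leap. If it is rejected, the next accepted step is a boundary step of small radius. That step follows a short rejected trial, which is weak, so it too is a leap.

If there were infinitely many such leaps, $v$ would be critical. Then (A3) and Lemma 4.4 would give $f(x_{k+2})<f(v)$ for some $k$, which is impossible. So the radius is eventually nondecreasing, and all late iterations are accepted, short and interior. As shown for each schedule, $\Pi_k=0$ eventually. Lemma 4.1 applies. ∎

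A smooth function is *Morse–Bott* if its critical set is a disjoint union of connected closed submanifolds whose tangent spaces are the kernels of the Hessian.

**Corollary 4.9 (smoothness and compactness).** *Let $M$ be compact and $0<\alpha<\theta<1$. There is a $C^{1,\alpha}$ retraction on $M$ with the following property. For every smooth Morse–Bott function and every sufficiently small $\bar\Delta$, Algorithm 1 converges to a local minimizer from every noncritical point, and (10) holds with $K$ bounded independently of $x_0$.*

*Proof.* Take any $C^2$ retraction and finitely many fields of norm at most one that span every tangent space. By compactness, (A1), (A4) and (2) hold for large $\beta$. There are finitely many critical manifolds, and on each of them the cost and the rank of the Hessian are constant. This gives (A3).

A shortest geodesic from the critical set to a nearby point is normal to that set, and the Hessian is invertible on the normal space. Taylor's formula gives (A2) near the critical set. Elsewhere the gradient is bounded away from zero. Finally $\Gamma\le\max f-\min f$, and Theorem 4.6 applies. ∎

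### 4.3 Sharpness

In this section $O(\cdot)$ has its usual meaning. The exponent $\alpha$ in Corollary 4.9 can be arbitrarily close to $1$. The following shooting argument shows that it cannot equal $1$.

**Proposition 4.10 (smooth retractions fail).** *Let $d\ge2$, and let $f=\frac12(|y|^2-w^2)$ in normal coordinates $z=(y,w)\in\mathbb R^{d-1}\times\mathbb R$ near a point $v$. Run Algorithm 1 with any admissible parameters and any $C^{1,1}$ retraction. For every sufficiently small $y$, there is a $w$ such that the run from $(y,w)$ converges to the saddle point $v$ or stops there.*

*Proof.* In the chart, the retraction is $z+\eta+e$ with $|e|\le C_0|\eta|^2$. Put $B=C_0+1$ and

$$\mathcal C=\{(y,w):|y|\le\delta,\ |w|\le B|y|^2\}.$$

On $\mathcal C\setminus\{0\}$ we have $g=(y,-w)+O(|y|^3)$ and $H=\operatorname{diag}(I,-1)+O(|y|^2)$. The first inner iterate is $(-y,w)+O(|y|^3)$, with residual $O(|y|^2)$. For small $\delta$, it lies inside the trust region and passes the residual test, because $\theta<1$. Also $\rho=1+O(|y|^2)$, so the step is accepted and the radius is kept.

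The iteration is thus a continuous map $F$ on $\mathcal C$, with $F(0)=0$ and

$$|F(y,w)-(0,2w)|\le B|y|^2.$$

It follows that $|y^+|\le|y|/2$. Moreover $F$ maps the face $w=B|y|^2$ into $\{w\ge B|y|^2\}$, and the opposite face into $\{w\le-B|y|^2\}$. So every path in $\mathcal C$ joining the two faces has a closed subpath, possibly a point, whose image is again such a path.

Starting from the vertical segment over $y$, we obtain nested nonempty compact intervals. A point of their intersection has its whole orbit in $\mathcal C$, and this orbit tends to $0$. ∎

On a compact manifold, this local formula extends to a Morse function. The next result is an instance of the resisting-oracle argument [NY83].

**Proposition 4.11 (dimension).** *Let $d\ge2$. For any retraction on $\mathbb R^d$, any parameters and any unit vector $x_0$, there is a cost satisfying (A1)–(A3) with $\beta=2$ and $\Gamma=5/2$ for which all iterates $x_k$ with $k\le d-2$ are at distance at least $\pi$ from every local minimizer.*

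*Proof.* Run the method on $\frac12\|x\|^2$. Choose a unit vector $u$ orthogonal to $x_0$ and to the first $d-2$ trial points. Let

$$f(x)=\tfrac12\|x\|^2-\tfrac12\langle u,x\rangle^2+\cos\langle u,x\rangle-1.$$

On $u^\perp$, the two functions have the same values, the same gradients, and the same products of the Hessian with the gradient. So the first $d-2$ iterations coincide. The local minimizers of $f$ are the odd multiples of $\pi u$. ∎

## 5 Applications

### 5.1 Checklist

In addition to the usual ingredients of the method, one needs the vector fields. Let $M$ be a compact submanifold of $\mathbb R^N$ with the induced metric, and let $P_x$ be the orthogonal projector onto $T_xM$. The fields $X_i(x)=P_xe_i$ satisfy (2) with $n=N$. Their covariant derivatives are bounded by the norm of the second fundamental form. Evaluating (1) then costs one projection and one call to the original retraction.

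A single field is obtained by drawing one vector before the run.

**Corollary 5.1.** *Let $f$ be a smooth Morse function on such a manifold, with $S\ge1$ saddle points, and let $\delta\in(0,1)$. Let $X(x)=P_xa$, where $a$ is uniform on the unit sphere of $\mathbb R^N$. With probability at least $1-\delta$, condition (3) holds with $\nu=\delta/(S\sqrt N)$. On this event, Theorem 4.7 applies to all noncritical initial points simultaneously.*

*Proof.* At each saddle point, choose a unit eigenvector $u$ with negative eigenvalue. Then $\mathbb P(|\langle a,u\rangle|<\nu)\le\nu\sqrt N$, and a union bound applies. ∎

### 5.2 Extreme eigenspaces of a definite pencil

Let $A$ and $B$ be symmetric, with $B$ positive definite. On the Grassmann manifold of $p$-planes, consider

$$f(\operatorname{span}Y)=\operatorname{trace}\big((Y^TBY)^{-1}Y^TAY\big).$$

This is the main example of [ABG07], where convergence to the leftmost eigenspace is expected on grounds of numerical instability.

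A critical point is spanned by vectors $y_i$, $i\in I$, of a $B$-orthonormal eigenbasis. In the chart given by the vectors $y_i+\sum_{j\notin I}z_{ji}y_j$, the quadratic part of the cost is

$$\sum_{i\in I,\ j\notin I}(\lambda_j-\lambda_i)\,z_{ji}^2.$$

Its kernel consists of motions within multiple eigenspaces, and these preserve criticality. So $f$ is Morse–Bott for every pencil. The form is positive semidefinite exactly when $I$ selects $p$ leftmost eigenvalues. Corollary 4.9 gives the following.

**Corollary 5.2.** *Fix a smooth metric on the Grassmann manifold and a bent retraction with the cyclic schedule. For every symmetric definite pencil and every sufficiently small $\bar\Delta$, Algorithm 1 converges superlinearly to a leftmost $p$-dimensional eigenspace from every initial subspace that is not already an eigenspace.*

No gap between $\lambda_p$ and $\lambda_{p+1}$ is required. The initial subspace may also be $B$-orthogonal to the wanted eigenvectors, in which case no method confined to the Krylov spaces of $B^{-1}A$ generated by that subspace can find them.

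## 6 Conclusion

On Morse–Bott functions, and for a small maximal radius, the choice of retraction decides whether the trust-region method with truncated conjugate gradients can end at a saddle point. In dimension at least two, every $C^{1,1}$ retraction allows this for some cost. The bent retraction excludes it from every noncritical initial point, with a worst-case iteration bound.

The result has limits. The order of convergence is $1+\alpha<2$, and nothing is claimed for saddle points that violate the Morse–Bott condition. The analysis assumes exact arithmetic. This matters most for the cyclic schedule, whose bound allows steps that are doubly exponentially small in $n$. With the constant schedule, the gradients before the final phase are at worst polynomially small in $\varepsilon_0$. We have not evaluated either schedule numerically.
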